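\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cc}{\mathrm c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{A sharp shift law for the eigenvectors\\ of centered and non-centered data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In kernel principal component analysis, centering often seems to discard the first component and to leave the others in place, shifted by one index. This observation concerns the whole spectrum, including the part where eigengaps are far smaller than the perturbation and classical bounds say nothing.

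This paper determines when the observation is true. For any kernel and any data, consider the spectral thresholds at which the shifted principal subspaces are more than an angle $\theta$ apart. We prove that their logarithmic length lies between $\Lambda$ and $(\pi/\theta)\Lambda+\log(1+2\pi/\theta)$, where $e^{\Lambda}$ is the normalized cost of fitting the constant function by ridge regression. No eigengap, dimension or sample size appears, and the constant $\pi/\theta$ is optimal for every $\theta$. For the usual translation-invariant kernels, it follows that the shift law holds at asymptotically almost all thresholds if and only if the quantized data have finite R\'enyi entropies of all positive orders. This criterion is independent of the kernel and its bandwidth. For power-law data, the shift law fails at every small threshold. A sharp inequality of the same form is proved for covariance matrices and all their rank-one updates.
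\end{abstract}

\section{Introduction}

Kernel principal component analysis (PCA) diagonalizes a centered Gram matrix $K_\cc$ \cite{SSM}. Kernel entropy component analysis \cite{Jenssen} and methods based on the singular value decomposition diagonalize the non-centered matrix $K$. Whether the two choices extract the same features is a question about their eigenvectors.

Honeine \cite{Honeine} showed that the eigenvalues interlace, and compared the leading principal axes. His experiment with the Gaussian kernel displays a much stronger phenomenon: the $j$-th centered component resembles the $(j+1)$-th non-centered one. We call this the \emph{shift law}. It is not proved in \cite{Honeine}, where the role of the kernel function is left as an open question. Kim and You \cite{KimYou} discuss the same rule as folklore in linear PCA. The difficulty is that centering is a large perturbation. Its norm is typically comparable to the largest eigenvalue, while the eigengaps tend to zero.

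We answer both questions. First, we show that the failure of the shift law is measured, from above and from below, by the single number $\ip{\one}{(K+\tau)^{-1}\one}$, where $\tau$ is the level down to which the spectrum is examined (Theorem~\ref{th:shift}). The competing rule, that centering changes nothing, is governed by the same number (Theorem~\ref{th:rankone}). Both upper bounds have the optimal constant (Corollary~\ref{cor:sharp}). Second, we estimate this number for the usual kernels. The outcome is that the tails of the data decide whether the shift law holds, and that the smoothness of the kernel does not (Corollary~\ref{cor:renyi} and Theorem~\ref{th:student}). The main tool is Theorem~\ref{th:key}, which bounds the rotation of a spectral subspace by the local proportion of the axis that the eigenvalues sweep.

\subsection*{Related work}

Cadima and Jolliffe \cite{CJ} give identities and inequalities between centered and non-centered linear PCA. Kim and You \cite{KimYou} compare the two decompositions when the mean is parallel to a leading singular vector, and show that a large mean is nearly such a vector. Nazarov \cite{Nazarov} computes products of eigenvalue ratios under rank-one changes of a covariance operator, including a critical case in which the indices shift. None of these works controls the principal subspaces throughout the spectrum.

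In perturbation theory, the Davis--Kahan theorem \cite{DK} divides the size of the perturbation by an eigengap. For rank-one updates, the Cauchy structure of the eigenvectors is classical \cite{BNS}, and differences of spectral projections are related to Hankel operators \cite{Uebersohn}. The closest result to Theorem~\ref{th:key} is due to Gebert \cite{Gebert}, who writes the product of the squared cosines of \emph{all} the principal angles in terms of Krein's spectral shift function. The resulting bound on the largest angle deteriorates as the gap closes, even if the eigenvalues sweep a small fixed proportion of the axis. Ours does not. For smooth continuous spectra, Pushnitski \cite{Push} identified the essential norm of a difference of spectral projections through the scattering matrix, which suggests the value $\sin\pi c$ in Theorem~\ref{th:key}. Other borrowed ideas are credited where they are used.

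\subsection*{Notation}

All spaces are real. For a self-adjoint $M$, the spectral projection onto $(t,\infty)$ is $P_t(M)$. The angle between the ranges of two finite-rank orthogonal projections $P,Q$ is $\arcsin\|P-Q\|$. Recall that
\begin{equation}\label{eq:PQ}
\|P-Q\|=\max\{\|P(I-Q)\|,\|(I-P)Q\|\}.
\end{equation}
If the ranks agree, the two norms on the right are equal and the angle is the largest principal angle. Otherwise the angle is $\pi/2$. Lebesgue measure is written $|S|$, and $\R_\pm$ are the open half-lines. Sets of thresholds are measured by
\[
\ell_\tau(S)=\int_S\frac{dt}{t+\tau},
\]
which is the logarithmic length with thresholds below $\tau$ discounted.

\section{The eigenproblems}

We treat samples and populations together, and then state the two rules to be compared.

\subsection{Non-centered data}

Let $\PP$ be the distribution of the data. Let $\kappa(x,y)=\ip{\phi(x)}{\phi(y)}$, where $\phi$ is a measurable map into a separable Hilbert space $\mathcal H$ and $0<\int\kappa(x,x)\,d\PP<\infty$. Define $X:L^2(\PP)\to\mathcal H$ by $Xf=\int f\phi\,d\PP$. The inner and outer product operators are $K=X^*X$ and $C=XX^*$. They share their nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\alpha_i$ and $w_i=X\alpha_i/\sqrt{\lambda_i}$. Finite lists of eigenvalues are completed with zeros. If $\PP$ is uniform on $n$ samples, then $K=G/n$, where $G$ is the Gram matrix with entries $\kappa(x_i,x_j)$.

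\subsection{Centered data}

The constant function $\one$ has unit norm in $L^2(\PP)$. Let $\Pi$ be the projection onto it, and let $\mu=X\one$ be the mean. Centering gives
\[
K_\cc=(I-\Pi)K(I-\Pi),\qquad C_\cc=C-\mu\mu^\top .
\]
Their nonzero eigenvalues are $\lambda^\cc_j$, with orthonormal eigenvectors $\alpha^\cc_j\perp\one$ and $w^\cc_j=X\alpha^\cc_j/\sqrt{\lambda^\cc_j}$. Interlacing reads $\lambda_{j+1}\le\lambda^\cc_j\le\lambda_j$.

\subsection{The paradigm of shifting or not the components}

Retain the components whose eigenvalues exceed a threshold $t>0$, and put
\[
\Theta(t)=\arcsin\|P_t(K)-\Pi-P_t(K_\cc)\|,\qquad
\Psi(t)=\arcsin\|P_t(C)-P_t(C_\cc)\|.
\]
A small $\Theta(t)$ means that $\Span(\alpha_1,\dots,\alpha_{j+1})$ is close to $\Span(\one,\alpha^\cc_1,\dots,\alpha^\cc_j)$, where $j$ centered components are retained. This is the shift law at $t$. A small $\Psi(t)$ means that centering leaves the retained axes nearly unchanged. For $0<\theta<\pi/2$, the exceptional set of the shift law is
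\[
\mathcal B_\theta=\{t\in(0,\lambda_1):\Theta(t)>\theta\}.
\]

Both angles will be controlled by $\Phi(\tau)=\ip{\one}{(K+\tau)^{-1}\one}$, for $\tau>0$. It is the optimal value of a ridge regression on the constant function, and of the dual problem:
\begin{equation}\label{eq:var}
\Phi(\tau)=\min_{f\in\mathcal H}\big(\|f\|^2+\tau^{-1}\|\one-X^*f\|^2\big)
=\max_{h\in L^2(\PP)}\big(2\ip{\one}{h}-\ip{h}{Kh}-\tau\|h\|^2\big).
\end{equation}
By the Sherman--Morrison formula,
\begin{equation}\label{eq:SM}
\tau\Phi(\tau)=1-\ip{\mu}{(C+\tau)^{-1}\mu}=\big(1+\ip{\mu}{(C_\cc+\tau)^{-1}\mu}\big)^{-1}.
\end{equation}
We define the nonnegative numbers
\[
\Lambda_\tau=\log\big((\lambda_1+\tau)\Phi(\tau)\big),\qquad \Gamma_\tau=-\log\big(\tau\Phi(\tau)\big).
\]
Their sum is $\log(1+\lambda_1/\tau)$, the length $\ell_\tau$ of the whole range $(0,\lambda_1)$.

\section{Main results}

We first bound angles in terms of eigenvalues. We then apply this bound to the inner product and to the outer product, and finally prove a converse.

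\subsubsection*{Background on Cauchy kernels}

We use three classical facts. \emph{Schur's test} states that $\|M\|\le S$ if there are positive vectors $\xi,\zeta$ with $\sum_i|M_{ij}|\xi_i\le S\zeta_j$ and $\sum_j|M_{ij}|\zeta_j\le S\xi_i$. \emph{Hilbert's inequality} states that the kernel $1/(x+u)$ has norm exactly $\pi$ on $L^2(\R_+)$; see \cite[Ch.~IX]{HLP}. Lastly, for $\beta,p,q\in(0,1)$ and $x>0$,
\begin{equation}\label{eq:euler}
x^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{s^{-\beta}}{x+s}\,ds,\qquad
\int_0^\infty\frac{y^{p-1}-y^{q-1}}{1-y}\,dy=\pi(\cot\pi p-\cot\pi q).
\end{equation}

\subsection{From interlaced eigenvalues to angles}

In the next theorem, $D$ is the set swept by the eigenvalues, so that its indicator is the spectral shift function. The weight in \eqref{eq:hyp} is a probability density on each half-line. The hypothesis thus says that $D$ fills a proportion at most $c$ on each side of the origin, at every scale.

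\begin{theorem}\label{th:key}
Let $A$ and $B=A+vv^\top$ be symmetric matrices with non-increasing eigenvalues $a_i$ and $b_i$, and let $D=\bigcup_i(a_i,b_i)$. Let $0<c<\frac12$. If
\begin{equation}\label{eq:hyp}
\int_{D\cap\R_\pm}\frac{s\,dx}{(s+|x|)^2}\le c\qquad\text{for all $s>0$ and both signs,}
\end{equation}
then $\|P_0(A)-P_0(B)\|\le\sin\pi c$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} The span of the vectors $A^mv$, $m\ge0$, is invariant under $A$ and $B$, and the two matrices agree on its orthogonal complement. Restricting to this span changes $D$ only by a null set, since its indicator is $\rank P_x(B)-\rank P_x(A)$ for almost every $x$. We may therefore assume that $v$ is cyclic. The eigenvalues then interlace strictly, and the unit eigenvectors $f_i$ of $A$ and $g_j$ of $B$ satisfy $p_i=\ip{v}{f_i}^2>0$ and $q_j=\ip{v}{g_j}^2>0$.

No interval $[a_i,b_i]$ contains $0$, for otherwise one of the integrals in \eqref{eq:hyp} would tend to $1$ as $s\to0$. So $P_0(A)$ and $P_0(B)$ have the same rank. Write $x_i=a_i$ for the positive $a_i$, and $u_j=-b_j$ for the negative $b_j$. If either list is empty, the projections coincide. Otherwise, by \eqref{eq:PQ}, we must bound the matrix $M_{ij}=\ip{f_i}{g_j}$ on these indices. From $(b_j-a_i)\ip{f_i}{g_j}=\ip{v}{f_i}\ip{v}{g_j}$ we get
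\[
|M_{ij}|=\frac{\sqrt{p_iq_j}}{x_i+u_j}.
\]

\emph{Step 2: separating the two sides.} Define $G_\pm$ and the coefficients $\sigma^\pm$ by
\[
G_+(s)=\prod_{a_i>0}\frac{b_i+s}{a_i+s}=1+\sum_i\frac{\sigma_i^+}{x_i+s},\qquad
G_-(s)=\prod_{b_j<0}\frac{|a_j|+s}{|b_j|+s}=1+\sum_j\frac{\sigma_j^-}{u_j+s}.
\]
The function $F(z)=\det(B-z)/\det(A-z)$ equals $G_+(-z)/G_-(z)$. It also satisfies $F(z)=1+\ip{v}{(A-z)^{-1}v}$ and $1/F(z)=1-\ip{v}{(B-z)^{-1}v}$. Comparing residues at $z=x_i$ and at $z=-u_j$ gives
\begin{equation}\label{eq:res}
\sigma_i^+=p_i\,G_-(x_i),\qquad \sigma_j^-=q_j\,G_+(u_j).
\end{equation}

\emph{Step 3: a one-sided inequality.} Let $\beta=\frac12-c$. We claim that
\begin{equation}\label{eq:oneside}
\sum_i\frac{\sigma_i^+x_i^{-\beta}}{x_i+u}\le\sin(\pi c)\,u^{-\beta}G_+(u)\qquad(u>0).
\end{equation}
Since $\log G_+(s)=\int_{D\cap\R_+}dx/(x+s)$, hypothesis \eqref{eq:hyp} says that $s^cG_+(s)$ is non-decreasing. Hence, both for $s<u$ and for $s>u$,
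\[
\sum_i\frac{\sigma_i^+}{(x_i+u)(x_i+s)}=\frac{G_+(s)-G_+(u)}{u-s}\le G_+(u)\,\frac{(u/s)^c-1}{u-s}.
\]
Multiply by $\pi^{-1}\sin(\pi\beta)s^{-\beta}$ and integrate over $s>0$. By \eqref{eq:euler}, the left side becomes the sum in \eqref{eq:oneside}. With $s=uy$, the right side becomes
\[
u^{-\beta}G_+(u)\,\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{y^{-1/2}-y^{-\beta}}{1-y}\,dy=u^{-\beta}G_+(u)\cos\pi\beta .
\]
As $\cos\pi\beta=\sin\pi c$, the claim follows. The same argument applies to $(\sigma_j^-,u_j,G_-)$.

\emph{Step 4: Schur's test.} Take $\xi_i=\sqrt{p_i}\,G_-(x_i)x_i^{-\beta}$ and $\zeta_j=\sqrt{q_j}\,G_+(u_j)u_j^{-\beta}$. By \eqref{eq:res} and \eqref{eq:oneside},
\[
\sum_i|M_{ij}|\xi_i=\sqrt{q_j}\sum_i\frac{\sigma_i^+x_i^{-\beta}}{x_i+u_j}\le\sin(\pi c)\,\zeta_j .
\]
Symmetrically, $\sum_j|M_{ij}|\zeta_j\le\sin(\pi c)\,\xi_i$. Thus $\|M\|\le\sin\pi c$.
\end{proof}

It remains to see how often \eqref{eq:hyp} holds as the threshold varies. The one-sided Hardy--Littlewood inequalities would lose a factor of two. We avoid this loss with the following lemma, a one-dimensional form of partial balayage \cite{GS}.

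\begin{lemma}\label{lem:cover}
Let $\nu$ be a finite positive measure on $\R$ with compact support, and let $c>0$. There is an open set $\Omega$ with $|\Omega|\le\nu(\R)/c$ such that, for every $y\notin\Omega$ and both signs,
\[
\int_{\pm(x-y)>0}\omega(|x-y|)\,d\nu(x)\le c\int_0^\infty\omega(r)\,dr
\]
for all convex $C^2$ functions $\omega$ on $\R_+$ that tend to zero at infinity.
\end{lemma}

\begin{proof}
Let $H(y)=cy^2/2-\int(y-x)_+\,d\nu(x)$, let $H_*$ be its largest convex minorant, and let $\Omega=\{H>H_*\}$. The function $H_*$ grows quadratically and is affine on each component of $\Omega$, so the components are bounded. At $y\notin\Omega$, any supporting line of $H_*$ also supports $H$ from below. Since $H'(y+)=H'(y-)-\nu(\{y\})$, this forces $\nu(\{y\})=0$, and the slope of the line is $H'(y)=cy-\nu((-\infty,y))$. The two endpoints of a component $J$ share a supporting line, so $c|J|=\nu(J)$. Summing over the components bounds $|\Omega|$.

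For $y\notin\Omega$ and $r>0$, we have
\[
0\le H(y\pm r)-H(y)\mp rH'(y)=\frac{cr^2}{2}-\int_{\pm(x-y)>0}(r-|x-y|)_+\,d\nu(x).
\]
To conclude, integrate against $\omega''(r)\,dr$ and use $\omega(z)=\int_0^\infty(r-z)_+\omega''(r)\,dr$.
\end{proof}

To pass to the logarithmic scale, fix $\tau>0$ and use the increasing maps from $[0,\infty)$ to $(-1,1)$ given by
\[
h_t(\lambda)=1-\frac{2(t+\tau)}{\lambda+t+2\tau}=\tanh\Big(\frac12\log\frac{\lambda+\tau}{t+\tau}\Big).
\]
When $D\subset[-1,1]$, it suffices to check \eqref{eq:hyp} for $s\le1$, because the integrand decreases in $s$ for $s\ge|x|$.

\begin{lemma}\label{lem:log}
Let $E\subset[0,\infty)$ be bounded and measurable, and let $c>0$. For all $t>0$ outside a set of $\ell_\tau$-measure at most $\ell_\tau(E)/c$,
\[
\int_{h_t(E)\cap\R_\pm}\frac{s\,dx}{(s+|x|)^2}\le\frac{c}{1+s}\qquad(0<s\le1).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cover} at $y=\log(t+\tau)$ to Lebesgue measure on $\log(E+\tau)$, whose mass is $\ell_\tau(E)$. Under $|x|=\tanh(r/2)$, the weight becomes $\omega(r)=s/(2g(r)^2)$, where $g(r)=\sinh(r/2)+s\cosh(r/2)$. For $s\le1$ we have $g'\ge g/2$ and $g''=g/4$. Hence $(g^{-2})''=6g'^2g^{-4}-2g''g^{-3}>0$, and $\omega$ is convex. Its integral is $\int_0^1s(s+x)^{-2}dx=1/(1+s)$.
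\end{proof}

\subsection{Inner product -- the shift law}

\begin{theorem}\label{th:shift}
For every kernel, every data distribution, every $\tau>0$ and every $0<\theta<\pi/2$,
\begin{equation}\label{eq:main}
\Lambda_\tau\;\le\;\ell_\tau(\mathcal B_\theta)\;\le\;\frac{\pi}{\theta}\,\Lambda_\tau+\log\Big(1+\frac{2\pi}{\theta}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $K$ is a positive semidefinite matrix of size $n$ and that $\one$ is any unit vector. Let $E=\bigcup_{j<n}(\lambda_{j+1},\lambda^\cc_j)$. Cramer's rule gives $\Phi(\tau)=\prod_{j<n}(\lambda_j^\cc+\tau)/\prod_{i\le n}(\lambda_i+\tau)$, so
\begin{equation}\label{eq:prod}
\Lambda_\tau=\sum_{j<n}\log\frac{\lambda^\cc_j+\tau}{\lambda_{j+1}+\tau}=\ell_\tau(E).
\end{equation}
Up to finitely many points, $E$ is the set of $t\in(0,\lambda_1)$ where $P_t(K)$ and $\Pi+P_t(K_\cc)$ have different ranks. There $\Theta(t)=\pi/2$, which proves the lower bound.

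For the upper bound, let $c=\theta/\pi$ and $0<t<\lambda_1$. Put
\[
R=(K+t+2\tau)^{-1},\qquad R_\cc=R-\frac{(R\one)(R\one)^\top}{\ip{\one}{R\one}}.
\]
Then $R_\cc\one=0$. For $f\perp\one$, it follows that $R_\cc(K_\cc+t+2\tau)f=R_\cc(K+t+2\tau)f=f$. Consider
\[
A=I-2(t+\tau)R=h_t(K),\qquad B=I-2(t+\tau)R_\cc .
\]
The matrix $B$ fixes $\one$ and equals $h_t(K_\cc)$ on $\one^\perp$. Thus $P_0(A)=P_t(K)$ and $P_0(B)=\Pi+P_t(K_\cc)$. The difference $B-A$ is positive semidefinite of rank one, and the swept set is $D=h_t(E)\cup(x_*,1)$, with $x_*=h_t(\lambda_1)>0$.

Discard the exceptional thresholds of Lemma~\ref{lem:log}, whose measure is at most $\Lambda_\tau/c$. Discard also those with $(\lambda_1+\tau)/(t+\tau)<1+2/c$, whose measure is at most $\log(1+2/c)$. For the remaining $t$ we have $(1-x_*)/x_*\le c$, and so
\[
\int_{x_*}^1\frac{s\,dx}{(s+x)^2}=\frac{s(1-x_*)}{(1+s)(s+x_*)}\le\frac{cs}{1+s}.
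\]
Adding the bound $c/(1+s)$ of Lemma~\ref{lem:log} gives \eqref{eq:hyp}. Theorem~\ref{th:key} yields $\Theta(t)\le\theta$, as required.

In general, apply this to $K^{(N)}=\sum_{i\le N}\lambda_i\alpha_i\alpha_i^\top$ on $\Span(\one,\alpha_1,\dots,\alpha_N)$. Both $K^{(N)}$ and its centered version vanish on the orthogonal complement, and they converge in norm to $K$ and $K_\cc$. Hence $\Lambda_\tau^{(N)}\to\Lambda_\tau$. Moreover, the spectral projections converge in norm at every $t>0$ that is an eigenvalue of neither $K$ nor $K_\cc$. The upper bound passes to the limit by Fatou's lemma. The lower bound does so by dominated convergence, applied to the sets where the ranks differ.
\end{proof}

The additive term in \eqref{eq:main} has the right size as $\theta\to0$. Take $K=\mathrm{diag}(1,\theta)$ in a basis where $\one=(\cos2\theta,\sin2\theta)$, and let $\tau\to0$. Then $\mathcal B_\theta$ contains $(\theta,1)$, of length $\log(1/\theta)$, whereas $(\pi/\theta)\Lambda_0\le4\pi$.

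The theorem also controls the mean square angle, the axes in the feature space, and the individual components.

\begin{corollary}\label{cor:three}
Let $\tau>0$ and $0<\theta<\pi/2$.
\begin{enumerate}
\item[(a)] $\displaystyle\frac{\pi^2}{4}\Lambda_\tau\le\int_0^{\lambda_1}\Theta(t)^2\frac{dt}{t+\tau}\le\pi^2\Lambda_\tau+6$.
\item[(b)] If $\rank P_t(K)=j+1$, the angle between $\Span(w_1,\dots,w_{j+1})$ and $\Span(\mu,w^\cc_1,\dots,w^\cc_j)$ is at most $\Theta(t)$.
\item[(c)] Let $I_j=(\lambda_{j+1},\lambda_j)$ and $\delta_j=\min\{\ell_\tau(I_j),\ell_\tau(I_{j+1})\}$. The sum of the $\delta_j$ over all $j$ with $\lambda_{j+1}>0$ and $\ip{\alpha^\cc_j}{\alpha_{j+1}}^2<\cos2\theta$ is at most $2\ell_\tau(\mathcal B_\theta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Integrate \eqref{eq:main} against $2\theta\,d\theta$ on $(0,\pi/2)$. By Jensen's inequality, the additive term contributes at most $\frac{\pi^2}{4}\log9<6$.

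(b) We may assume $\Theta(t)<\pi/2$. Every $f$ in $\Span(\one,\alpha_1^\cc,\dots,\alpha_j^\cc)$ then satisfies $\|f-P_t(K)f\|\le\tan\Theta(t)\,\|P_t(K)f\|$. We have $XP_t(K)=P_t(C)X$. Moreover, $X$ multiplies norms by at least $\sqrt t$ on the range of $P_t(K)$, and by at most $\sqrt t$ on its complement. So $Xf$ satisfies the same inequality with $P_t(C)$, and $Xf\ne0$ when $f\neq0$. The vectors $Xf$ form the second span, which therefore has dimension $j+1$.

(c) Suppose that there are $t\in I_j$ and $t'\in I_{j+1}$ outside $\mathcal B_\theta$. Then $P_t(K_\cc)$ has rank $j-1$ and $P_{t'}(K_\cc)$ has rank $j$. Hence $P_t(K)\alpha_j^\cc$ and $(I-P_{t'}(K))\alpha_j^\cc$ both have norm at most $\sin\theta$, which gives $\ip{\alpha^\cc_j}{\alpha_{j+1}}^2\ge1-2\sin^2\theta$. Each index in the sum thus has $I_j$ or $I_{j+1}$ contained in $\mathcal B_\theta$. Each interval is used at most twice.
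\end{proof}

We say that \emph{the shift law holds} if $\ell_\tau(\mathcal B_\theta)=o(\log(1/\tau))$ as $\tau\to0$, for every $\theta$. In other words, the exceptional thresholds have logarithmic density zero.

\begin{corollary}\label{cor:crit}
The shift law holds if and only if $\Phi(\tau)=\tau^{-o(1)}$. For each $\theta$, the length $\int_{\mathcal B_\theta}dt/t$ is finite if and only if some function in the reproducing kernel Hilbert space of $\kappa$ equals one $\PP$-almost everywhere.
\end{corollary}

\begin{proof}
Let $\tau\to0$ in \eqref{eq:main}. The function $\Phi$ is bounded exactly when $\one$ lies in the range of $K^{1/2}$, which is the range of $X^*$.
\end{proof}

\subsection{Outer product -- the absence of shift}

For the competing rule, no additive term is needed.

\begin{theorem}\label{th:rankone}
Let $A$ be compact and positive semidefinite, let $B=A+vv^\top$, and let $\Gamma=\log(1+\ip{v}{(A+\tau)^{-1}v})$ with $\tau>0$. For $0<\theta<\pi/2$,
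\[
\Gamma\le\ell_\tau\{t>0:\|P_t(A)-P_t(B)\|>\sin\theta\}\le\frac\pi\theta\,\Gamma .
\]
In particular, $\Gamma_\tau\le\ell_\tau\{\Psi>\theta\}\le(\pi/\theta)\,\Gamma_\tau$.
\end{theorem}

\begin{proof}
For matrices with eigenvalues $a_i$ and $b_i$, let $E=\bigcup_i(a_i,b_i)$. Then $\ell_\tau(E)=\log\big(\det(B+\tau)/\det(A+\tau)\big)=\Gamma$, and the ranks of the projections differ on $E$. This is the lower bound. By the Sherman--Morrison formula, $h_t(B)-h_t(A)$ is positive semidefinite of rank at most one, with swept set $h_t(E)$. Lemma~\ref{lem:log} and Theorem~\ref{th:key}, with $c=\theta/\pi$, give the upper bound. A compact $A$ is truncated as in Theorem~\ref{th:shift}. The last statement is the case $A=C_\cc$, $v=\mu$, by \eqref{eq:SM}.
\end{proof}

The identity $\Lambda_\tau+\Gamma_\tau=\ell_\tau((0,\lambda_1))$ can now be interpreted. Centering shifts the components when $\Lambda_\tau$ is a small part of this total, and leaves them in place when $\Gamma_\tau$ is.

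\subsection{Between the two rules}

When $\Phi$ grows like a fractional power, both rules fail at \emph{every} small threshold.

\begin{theorem}\label{th:power}
If $\Phi(\tau)\sim L\tau^{-\gamma}$ as $\tau\to0$, with $L>0$ and $0<\gamma<1$, then
\[
\liminf_{t\to0}\sin\Theta(t)\ge\sin\pi\gamma,\qquad\liminf_{t\to0}\sin\Psi(t)\ge\sin\pi\gamma .
\]
\end{theorem}

\begin{proof}
Let $\nu$ be the spectral measure of $K$ at the vector $\one$, and $\rho$ that of $C_\cc$ at $\mu$. Put $\nu_t(S)=t^{\gamma-1}\nu(tS)$ and $\rho_t(S)=t^{-\gamma}\rho(tS)$. By the hypothesis and \eqref{eq:SM}, for each $s>0$,
\[
\int\frac{d\nu_t(x)}{x+s}\to Ls^{-\gamma},\qquad\int\frac{d\rho_t(u)}{u+s}\to L^{-1}s^{\gamma-1}\qquad(t\to0).
\]
The measures $d\nu_t(x)/(1+x)$ and $d\rho_t(x)/(1+x)$ thus have bounded masses, and the functions $(1+x)/(x+s)$ span a dense subspace of $C[0,\infty]$. By \eqref{eq:euler}, we obtain the vague limits on $\R_+$
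\begin{equation}\label{eq:vague}
d\nu_t\to L\,\frac{\sin\pi\gamma}{\pi}\,x^{-\gamma}dx,\qquad d\rho_t\to L^{-1}\frac{\sin\pi\gamma}{\pi}\,u^{\gamma-1}du .
\end{equation}

Take nonzero continuous functions $\chi,\eta\ge0$, compactly supported in $(1,\infty)$ and $(0,1)$ respectively. Set
\[
f=\sum_i\chi(\lambda_i/t)\ip{\one}{\alpha_i}\alpha_i,\qquad g=\sum_j\eta(\lambda^\cc_j/t)\ip{\mu}{w_j^\cc}\alpha^\cc_j .
\]
The vector $f$ is in the range of $P_t(K)$, and $g$ is orthogonal to the range of $\Pi+P_t(K_\cc)$. Since $K\alpha_j^\cc=\lambda_j^\cc\alpha_j^\cc+\ip{\mu}{X\alpha_j^\cc}\one$, we have
\[
(\lambda_i-\lambda_j^\cc)\ip{\alpha_i}{\alpha_j^\cc}=\sqrt{\lambda_j^\cc}\,\ip{\one}{\alpha_i}\ip{\mu}{w_j^\cc}.
\]
Therefore, for small $t$,
\[
\sin\Theta(t)\ge\frac{\ip fg}{\|f\|\|g\|}=\frac{1}{\|\chi\|_{L^2(\nu_t)}\|\eta\|_{L^2(\rho_t)}}\iint\frac{\sqrt u\,\chi(x)\eta(u)}{x-u}\,d\nu_t(x)\,d\rho_t(u).
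\]
Write $\tilde\chi=x^{-\gamma/2}\chi$ and $\tilde\eta=u^{(\gamma-1)/2}\eta$. By \eqref{eq:vague}, the right side tends to
\[
\frac{\sin\pi\gamma}{\pi\|\tilde\chi\|_2\|\tilde\eta\|_2}\iint\Big(\frac ux\Big)^{\gamma/2}\frac{\tilde\chi(x)\tilde\eta(u)}{(x-1)+(1-u)}\,dx\,du .
\]
Choose near-extremizers of Hilbert's inequality in the variables $x-1$ and $1-u$. By dilation, their supports can be taken arbitrarily close to $x=u=1$, where $(u/x)^{\gamma/2}$ tends to $1$. This proves the first bound.

For $\Psi$, keep the coefficients in $f$ and $g$ and replace the vectors $\alpha_i,\alpha_j^\cc$ with $w_i,w_j^\cc$. Since $\ip{w_i}{w_j^\cc}=(\lambda_i/\lambda_j^\cc)^{1/2}\ip{\alpha_i}{\alpha_j^\cc}$, the factor $\sqrt u$ becomes $\sqrt x$, which is larger.
\end{proof}

\section{The impact of the kernel function}

The previous section reduces the centering question to an estimate of $\Phi$. We give one that is free of the dimension, and then one that is two-sided.

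\subsection{Radial kernels in any dimension}

Consider $\kappa(x,y)=\int_0^\infty e^{-r\|x-y\|^2}d\varsigma(r)$, where $\varsigma$ is a probability measure. This covers the Gaussian, Laplace, Mat\'ern and rational quadratic kernels.

\begin{theorem}\label{th:radial}
For such a kernel, any $n$ samples in any dimension, and any $\tau>0$,
\[
\Phi(\tau)\le\sum_i\frac{\lambda_i}{\lambda_i+\tau},\qquad\text{and hence}\qquad\Lambda_\tau\le\log\|G\|\le\log n .
\]
\end{theorem}

\begin{proof}
Let $e$ denote an all-ones vector and $G_S$ a nonempty principal submatrix of $G$. Vyb\'iral \cite[Cor.~2]{Vybiral} proved that the entrywise square of a correlation matrix of size $|S|$ dominates $ee^\top/|S|$. A Gaussian kernel matrix is such a square, so averaging gives $G_S\succeq ee^\top/|S|$. The determinant of the difference is nonnegative, that is, $e^\top\adj(G_S)e\le|S|\det G_S$.

Now use $\det(M+\sigma I)=\sum_S\sigma^{n-|S|}\det M_S$, with $\sigma=n\tau$. Differentiate at $\varepsilon=0$, once for $M=G+\varepsilon ee^\top$ and once for $M=(1+\varepsilon)G$. Comparing term by term and dividing by $\det(G+\sigma I)$, we get $e^\top(G+\sigma I)^{-1}e\le\tr\big(G(G+\sigma I)^{-1}\big)$. This is the first claim. Its right side is at most $n\lambda_1/(\lambda_1+\tau)$, and $n\lambda_1=\|G\|\le\tr G=n$.
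\end{proof}

At $\tau=0$ and for the Laplace kernel, $\Phi$ is the magnitude of the sample. Its relation to the centered matrix is studied in \cite{Devriendt}, and its bound by $n$ is in \cite{AG}. The expansion over subsets is the one used in determinantal sampling \cite{MDK}.

For the banana-shaped data of \cite{Honeine}, the reported value is $\|G\|=84.51$. By \eqref{eq:prod}, the $199$ nonnegative numbers $\log(\lambda_j^\cc/\lambda_{j+1})$ therefore add up to less than $4.44$.

\subsection{Translation-invariant kernels and R\'enyi entropies}

Let $\kappa(x,y)=k(x-y)$ on $\R^d$. We call the kernel \emph{admissible} if $k$ is continuous and positive definite, and
\[
m=\int k>0,\qquad M=\sum_{z\in\mathbb Z^d}\ \sup_{\|x-z\|_\infty\le1}|k(x)|<\infty .
\]
Examples are the Gaussian, Laplace, Mat\'ern and Wendland kernels, with any bandwidth. We take $\mathcal H$ to be the reproducing kernel Hilbert space, so that $X^*f$ is $f$ viewed in $L^2(\PP)$. With $\hat f(\xi)=\int f(x)e^{-i\ip x\xi}dx$, this space consists of the continuous $f\in L^2(\R^d)$ for which $\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f|^2/\hat k$ is finite \cite[Thm.~10.12]{Wendland}.

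Let $\psi$ be the probability density proportional to $\prod_{i\le d}\prod_{j\ge1}\mathrm{sinc}^2(\varepsilon x_i/j^2)$, where $\mathrm{sinc}\,y=\sin y/y$. Each factor with $j^2\le\varepsilon|x_i|/2$ is at most $1/4$. Hence $\int_{\|x\|>r}\psi=O(e^{-b\sqrt r})$ for some $b>0$. The transform $\hat\psi$ is supported within $O(\varepsilon)$ of the origin, and we fix $\varepsilon$ so that $\hat k\ge m/2$ there. For bounded $g$ with compact support,
\begin{equation}\label{eq:moll}
\|\psi*g\|_{\mathcal H}^2=(2\pi)^{-d}\int\frac{|\hat\psi\,\hat g|^2}{\hat k}\le\frac2m\int g^2 .
\end{equation}

Quantize the data on the cubes $Q_z=z+[0,1)^d$, $z\in\mathbb Z^d$, and put
\[
p_z=\PP(Q_z),\qquad p_*=\max_zp_z,\qquad N(\tau)=\sum_z\frac{p_z}{p_z+\tau}.
\]
The quantities $p_*$ and $N$ are the values of $\lambda_1$ and $\Phi$ for the histogram kernel, which equals one for two points in the same cube and zero otherwise. Every admissible kernel behaves like it.

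\begin{theorem}\label{th:hist}
For an admissible kernel there is a constant $C_k$ such that, for every distribution $\PP$ on $\R^d$ and every $0<\tau\le1/e$,
\[
\big|\Lambda_\tau-\log\big((p_*+\tau)N(\tau)\big)\big|\le2d\log\log(1/\tau)+C_k .
\]
\end{theorem}

\begin{proof}
First, $\lambda_1\le\sup_x\int|k(x-y)|\,d\PP(y)\le Mp_*$. Conversely, divide a heaviest cube into a fixed number of subcubes, small enough that $\kappa\ge k(0)/2$ within each. Testing $K$ on the indicator of the heaviest subcube shows that $\lambda_1$ is at least a constant times $p_*$. It remains to compare $\Phi$ with $N$.

In the maximum of \eqref{eq:var}, let $h=1/(Mp_z+\tau)$ on $Q_z$. Young's convolution inequality on $\mathbb Z^d$ gives $\ip h{Kh}\le M\sum_zp_z^2/(Mp_z+\tau)^2$. Therefore
\[
\Phi(\tau)\ge\sum_z\frac{p_z}{Mp_z+\tau}\ge\frac{N(\tau)}{\max(M,1)} .
\]
For the upper bound, call a cube heavy if $p_z>\tau$. There are at most $2N(\tau)$ heavy cubes, and the others have total probability at most $2\tau N(\tau)$. Let $g$ be the indicator of the $r$-neighborhood of the heavy cubes, and let $f=\psi*g$, so that $0\le f\le1$. With $r$ a large constant times $\log^2(1/\tau)$, we have $1-f\le\sqrt\tau$ on the heavy cubes. By \eqref{eq:var} and \eqref{eq:moll},
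\[
\Phi(\tau)\le\frac4m(2r+1)^dN(\tau)+1+2N(\tau).
\]
Since $N(\tau)\ge1/2$, the result follows.
\end{proof}

The bound is uniform in $\PP$, so it applies to samples of any size. For populations it gives a complete criterion. Let
\[
\gamma(\PP)=\inf\Big\{q>0:\sum_zp_z^q<\infty\Big\}\in[0,1].
\]
This is the order below which the R\'enyi entropies $(1-q)^{-1}\log\sum_zp_z^q$ are infinite.

\begin{corollary}\label{cor:renyi}
For every admissible kernel, every $\PP$ and every $0<\theta<\pi/2$,
\[
\gamma(\PP)\le\limsup_{\tau\to0}\frac{\ell_\tau(\mathcal B_\theta)}{\log(1/\tau)}\le\frac\pi\theta\,\gamma(\PP).
\]
Thus the shift law holds if and only if the quantized data have finite R\'enyi entropies of all positive orders. This is the case if all the moments of $\PP$ are finite. If $\PP$ has an exponential moment, then $\ell_\tau(\mathcal B_\theta)=O(\theta^{-1}\log\log(1/\tau))$.
\end{corollary}

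\begin{proof}
For $0<q\le1$ we have $N(\tau)\le\tau^{-q}\sum_zp_z^q$. Conversely, if $N(\tau)=O(\tau^{-q})$, then $O(\tau^{-q})$ cubes are heavy. The $j$-th largest $p_z$ is then $O(j^{-1/q})$, so $\gamma(\PP)\le q$. Hence $\limsup\log N(\tau)/\log(1/\tau)=\gamma(\PP)$, and Theorems~\ref{th:shift} and \ref{th:hist} give the inequalities. A finite moment of order $p$ implies $\gamma(\PP)\le d/(d+p)$, by H\"older's inequality. With an exponential moment, the probability outside a ball of radius $O(\log(1/\tau))$ is at most $\tau$, so $N(\tau)=O(\log^d(1/\tau))$.
\end{proof}

\subsection{Heavy tails and the optimal constant}

\begin{theorem}\label{th:student}
Let the kernel be admissible, and let $\PP$ have a density $\varrho(x)\sim a\|x\|^{-d-p}$ as $\|x\|\to\infty$, with $a,p>0$. Then $\Phi(\tau)\sim L\tau^{-d/(d+p)}$ for some $L>0$. Consequently,
\[
\liminf_{t\to0}\ \min\{\sin\Theta(t),\sin\Psi(t)\}\ge\sin\frac{\pi d}{d+p}.
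\]
\end{theorem}

\begin{proof}
Let $R=\tau^{-1/(d+p)}$, $W(y)=a\|y\|^{-d-p}$ and $L=\int W/(1+mW)$, which is finite. The ratio $\varrho(Ry)/(\tau W(y))$ tends to $1$, uniformly outside each neighborhood of the origin. For a continuous $\chi$ with compact support, put $g(x)=\chi(x/R)$.

If $\chi$ vanishes near the origin, take $h=g/\varrho$ in \eqref{eq:var}. We have $\ip h{Kh}=R^d\iint k(z)\chi(y)\chi(y-z/R)\,dy\,dz$, and so
\[
\liminf R^{-d}\Phi(\tau)\ge\int\big(2\chi-m\chi^2-\chi^2/W\big).
\]
Truncations of $\chi=W/(1+mW)$ bring the right side arbitrarily close to $L$.

If instead $0\le\chi\le1$ and $\chi=1$ on a ball $\|y\|\le2\delta$, take $f=\psi*g$. By \eqref{eq:moll} and dominated convergence, $R^{-d}\|f\|_{\mathcal H}^2\to m^{-1}\int\chi^2$. On $\|x\|\le\delta R$ we have $1-f=O(e^{-b\sqrt{\delta R}})$, so this region contributes $o(1)$ to $\tau^{-1}\|\one-f\|^2_{L^2(\PP)}$. Outside it, $f(Ry)\to\chi(y)$ boundedly and $W$ is integrable. Thus
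\[
\limsup R^{-d}\Phi(\tau)\le\int\big(\chi^2/m+(1-\chi)^2W\big).
\]
The right side equals $L$ at $\chi=mW/(1+mW)$. Raising this function to $1$ on a small ball, and cutting it off far away, changes the integral arbitrarily little. Hence $R^{-d}\Phi(\tau)\to L$, and Theorem~\ref{th:power} applies.
\end{proof}

For Cauchy data on the line, both angles tend to $\pi/2$. Far down the spectrum, neither rule retains any accuracy.

\begin{corollary}\label{cor:sharp}
For each $0<\theta<\pi/2$, the factor $\pi/\theta$ in Theorems~\ref{th:shift} and \ref{th:rankone} cannot be reduced. This remains true for the Gaussian kernel on the line, and with any additive constant allowed.
\end{corollary}

\begin{proof}
For Student's distribution with $p$ degrees of freedom, $\gamma=1/(1+p)$ takes any value in $(0,1)$. If $\theta/\pi<\gamma<1/2$, Theorem~\ref{th:student} shows that $\mathcal B_\theta$ contains all small thresholds. Then $\ell_\tau(\mathcal B_\theta)\sim\log(1/\tau)$, whereas $\Lambda_\tau\sim\gamma\log(1/\tau)$. Let $\gamma$ decrease to $\theta/\pi$. For $\Psi$, use $\Gamma_\tau\sim(1-\gamma)\log(1/\tau)$ and let $1-\gamma$ decrease to $\theta/\pi$.
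\end{proof}

\section{Beyond conventional centering}

\subsection{Weighted means and rank-one updates}

Centering at another point $\mu'$, such as a weighted mean, gives the second moment $C_\cc+(\mu-\mu')(\mu-\mu')^\top$. Theorem~\ref{th:rankone} applies with $v=\mu-\mu'$. The effect on the principal subspaces is thus measured by the regularized Mahalanobis distance between the two centers. The theorem applies equally to the rank-one covariance updates considered in \cite{Honeine}, after rescaling.

There is also an additive form. Multiply the upper bound by $\tau$ and let $\tau\to\infty$. Since a common shift makes any symmetric matrix $A$ positive definite, we obtain
\begin{equation}\label{eq:add}
\big|\{t\in\R:\|P_t(A)-P_t(A+vv^\top)\|>\sin\theta\}\big|\le\frac{\pi}{\theta}\,\|v\|^2 .
\end{equation}

\subsection{Updates of arbitrary rank}

Removing a separate mean from each of several groups is an update of higher rank. Inequality \eqref{eq:add} extends to this case with a larger constant.

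\begin{theorem}\label{th:general}
For symmetric matrices $A,B$ of any size and any $\varepsilon>0$,
\[
\big|\{t\in\R:\|P_t(A)-P_t(B)\|>\varepsilon\}\big|\le\frac{2\pi}{\varepsilon}\,\tr|B-A| .
\]
\end{theorem}

\begin{proof}
Let $V=B-A$, and let $(a_i,f_i)$ and $(b_j,g_j)$ be orthonormal eigenpairs. Put $p_i=\ip{f_i}{|V|f_i}$ and $q_j=\ip{g_j}{|V|g_j}$. Then $|a_i-b_j|\,|\ip{f_i}{g_j}|=|\ip{f_i}{Vg_j}|\le\sqrt{p_iq_j}$. Apply Lemma~\ref{lem:cover} with $c=\varepsilon/\pi$ to $\sum p_i\delta_{a_i}$ and to $\sum q_j\delta_{b_j}$, each of mass $\tr|V|$.

Let $t$ lie outside both exceptional sets and both spectra. Consider the indices with $x_i=a_i-t>0$ and $u_j=t-b_j>0$, omitting those with zero weight, whose entries vanish. The function $u\mapsto u^{-1/2}/(x+u)$ is convex and has integral $\pi x^{-1/2}$. Hence
\[
\sum_j\frac{q_ju_j^{-1/2}}{x_i+u_j}\le\varepsilon x_i^{-1/2},\qquad\sum_i\frac{p_ix_i^{-1/2}}{x_i+u_j}\le\varepsilon u_j^{-1/2}.
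\]
Schur's test, with $\xi_i=\sqrt{p_i/x_i}$ and $\zeta_j=\sqrt{q_j/u_j}$, gives $\|P_t(A)(I-P_t(B))\|\le\varepsilon$. Exchange $A$ and $B$, and use \eqref{eq:PQ}.
\end{proof}

\section{Final remarks}

The agreement between centered and non-centered principal subspaces is governed by how well the kernel fits a constant. For admissible kernels this is a property of the data alone. With light tails, centering amounts to dropping the first component at almost all thresholds. With power-law tails, the angle stays bounded away from zero.

The positive results concern most thresholds on the logarithmic scale, and not every index. Exceptional thresholds are unavoidable by the lower bound in \eqref{eq:main}, and individual eigenvectors are not determined when eigenvalues coincide. Two questions remain open. One is whether the constant $\pi/\theta$ in \eqref{eq:add} holds for updates of any rank. The other is the behavior of $\Lambda_\tau$ when the dimension grows with the sample size, where only the upper bound of Theorem~\ref{th:radial} is uniform.

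\end{document}
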